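# The Quadratic Error Bound of Constraint Demotion Is Nearly Optimal for Efficient Ranking Learners, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

This article shows that the exponent in Tesar and Smolensky's bound of N(N − 1)/2 learning errors for N constraints cannot be lowered by any efficient learner that chooses a total ranking before each evaluation, unless NP has polynomial-size circuits. Such a learner may draw its rankings from any distribution, remember all its data, and learn from correct productions as well as from errors. For every δ > 0 and infinitely many N, some fixed, consistent sequence of data still makes it err more than N^(2−δ) times in expectation. The assumption is necessary: if NP has polynomial-size circuits, an efficient learner of this kind makes at most ln N! + 1 expected errors. The lower bound needs only tableaux with two candidates and three active constraints, and it extends to pooling ties and to nonnegative constraint weights. It concerns the worst order of presentation, not independently sampled data.

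*Keywords:* learnability, Optimality Theory, permuting ties, mistake bounds, computational complexity

## 1 The Goal: Few Errors on the Way to a Total Ranking

A grammar in Optimality Theory (OT; Prince and Smolensky 1993/2004) is a total ranking of N constraints. Error-Driven Constraint Demotion (EDCD; Tesar 1995, Tesar and Smolensky 1998), started with all constraints in one stratum, makes at most N(N − 1)/2 errors. Boersma (2009) shows that EDCD can stop at an incorrect hierarchy, and he repairs it with Anttila's (1997) permuting ties. At every evaluation, his Variationist EDCD draws a random total ranking that refines its current stratified hierarchy.

Boersma draws two conclusions. The first is that Variationist EDCD is the fastest correct error-driven learner. The second is that children, like adults, produce their outputs with total rankings. The first conclusion rests on a comparison with the algorithms then known. The second suggests a much larger field of competitors, defined in (1).

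(1) *Ranking learner.* At every step:

1. The learner chooses a total ranking, as a function of the earlier data and of its random bits.
2. A datum arrives. This is a tableau with one candidate marked as correct. The learner makes an *error* if the chosen ranking does not make that candidate optimal.
3. The learner receives the datum, whether or not it erred.

Candidates with identical violations are identified. A sequence of data is *consistent* if one total ranking satisfies all of them. Sequences are fixed in advance, and expectations are over the learner's random bits.

A learner is *efficient* if step 1 is computed by Boolean circuits of size polynomial in N and in the length of the earlier data. This covers every randomized polynomial-time algorithm. Variationist EDCD is an efficient ranking learner. So are the usual learners for Stochastic OT (Boersma 1998), and any efficient learner that samples from a partial order.

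The question is whether any efficient ranking learner has a worst-case error bound substantially below the quadratic one. To answer it, I need only tableaux like (2).

(2) *The datum* [a, b ≫ c]

| | a | b | c |
|---|---|---|---|
| ✓ o₁ | | | \*\* |
| o₂ | \* | \* | |

A total ranking satisfies (2) if and only if a or b dominates c. The datum [a ≫ c] is the same tableau without the mark under b. I call data of these two forms *simple*. A constraint is *active* in a tableau if it distinguishes some of the candidates, so simple data have at most three active constraints.

## 2 Learners That Make Few Errors

There is reason to hope for far fewer than N² errors, because a ranking contains only about N log N bits. Permuting ties suggest how to exploit this. Instead of drawing from the refinements of one hierarchy, the learner can draw from all rankings that fit the data so far. This is a randomized form of the halving method (Littlestone 1988).

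(3) PROPOSITION. *There is a ranking learner that makes at most ln N! + 1 expected errors on every consistent sequence. It can be made efficient (a) if NP ⊆ P/poly, and (b) unconditionally, on data with at most two active constraints per tableau.*

*Proof.* Let Rₜ be the set of rankings that satisfy the first t data. At step t, draw from a distribution within total variation distance 2^(−t) of the uniform distribution on Rₜ₋₁. The error probability is at most

1 − |Rₜ|/|Rₜ₋₁| + 2^(−t) ≤ ln |Rₜ₋₁| − ln |Rₜ| + 2^(−t).

These bounds sum to at most ln N! + 1.

For (a), the witnesses of any NP relation can be sampled to this accuracy in polynomial time with an NP oracle (Bellare, Goldreich, and Petrank 2000). Under the hypothesis, small circuits replace the oracle.

For (b), each comparison of the correct candidate with a competitor is either vacuous or demands that one given constraint dominate another. So Rₜ is the set of linear extensions of a partial order, and these can be sampled to the required accuracy in polynomial time (Bubley and Dyer 1999). ∎

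## 3 The Problem: Efficiency Costs Almost a Factor of N

With three active constraints, nearly all of the gain in (3) is lost. Moreover, no exponent between 1 and 2 is the right one, whichever way the complexity question is decided.

(4) THEOREM. *The following statements are equivalent.*

a. *For some δ > 0 and all sufficiently large N, some efficient ranking learner makes at most N^(2−δ) expected errors on every consistent sequence of at most N³ simple data.*

b. *NP ⊆ P/poly.*

c. *Some efficient ranking learner makes at most ln N! + 1 expected errors on every consistent sequence of data.*

Proposition (3) shows that (b) implies (c), and (c) plainly implies (a). Sections 4–6 prove that (a) implies (b).

The theorem also covers the main alternatives to total rankings. Consider a learner that, before seeing each tableau, chooses one of the following.

- A stratified hierarchy, evaluated with pooling ties.
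- Nonnegative constraint weights, evaluated by least total penalty (Harmonic Grammar, possibly with noise in the weights) or by the Maximum Entropy rule.

Equally good candidates are chosen with equal probability, as in Tesar 1995.

(5) COROLLARY. *Assume NP ⊄ P/poly. For every δ > 0 and every efficient learner of type (1) or of one of these types, there are infinitely many N for which some consistent sequence of at most N³ simple data causes more than N^(2−δ) expected errors.*

*Proof.* For ranking learners this is (4). Given another learner, define a ranking learner that simulates it and sorts the constraints by stratum or by weight, breaking ties arbitrarily.

Suppose the sorted ranking violates a simple datum. Then c is at least as high, or as heavy, as each of the other active constraints. With weights, the two marks of o₁ therefore cost at least as much as the marks of o₂. With pooling ties, o₂ either wins in the stratum of c or ties completely with o₁. In all cases the original learner errs with probability at least 1/2.

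So the ranking learner makes at most twice as many expected errors as the original one. Apply (4) with δ/2. ∎

## 4 The Cause of the Problem

Suppose that the data force some constraints above a constraint z, but leave a choice as to which ones. A learner that puts many constraints above z runs a high risk, since the next datum may show that one of them belongs below z. A cautious learner must put few constraints there, and that turns out to be intractable.

A *circuit* will mean an acyclic network with a root and four kinds of nodes: inputs, zero nodes, AND nodes, and OR nodes. AND and OR nodes have two children, which may coincide. A *support* is a set of nodes that contains the root, no zero node, both children of each of its AND nodes, and at least one child of each of its OR nodes.

(6) PROPOSITION. *For every ε > 0 there is a polynomial-time map from sufficiently long Boolean formulas to circuits with the following properties. The number M of nodes depends only on the length of the formula and is at least that length. A satisfiable formula yields a circuit with a support of at most M^ε nodes. An unsatisfiable formula yields a circuit all of whose supports have at least M^(1−ε) nodes.*

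Section 6 proves (6). A single circuit, however, can cause only about M errors. To get about M² errors, I reuse the same constraints for many circuits in succession. This is possible because a small support fixes the positions of only a few constraints.

Fix ε < 1/3 and a formula length, and put

K = M^ε, G = ⌈M^(1−ε)⌉, P = ⌊M/K⌋, N = 7M.

The N constraints consist of M *markers* z₁, …, z_M and 2M *triples*. Each triple has a *head* and two *helpers*.

A *history of p episodes* consists of a data sequence ξ and an ordered list ρ of constraints. The list consists of z₁, …, z_p and the members of at most pK triples, which are called *spent*. A history must have the following property:

> Every total ranking that begins with ρ, and that puts some helper above the head in each unspent triple, satisfies all of ξ.

Such rankings exist, so ξ is consistent. The empty sequence with the empty list is a history.

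If p < P, at least M triples are unspent. Given a circuit with M nodes, assign its nodes to the first M unspent triples. Write c_v for the head assigned to node v, and a_v¹ and a_v² for the helpers. Put z = z_(p+1). The data of the next episode are listed in (7), where u₁ and u₂ are the children of v.

(7) *Structural data and challenges*

| Node v | Data |
|---|---|
| the root | [c_v ≫ z] |
| a zero node | [z ≫ c_v] |
| an AND node | [c_(uᵢ), z ≫ c_v] for i = 1, 2 |
| an OR node | [a_v¹, a_v² ≫ c_v], and [c_(uᵢ), z ≫ a_vⁱ] for i = 1, 2 |
| any node | the *challenge* [z ≫ c_v] |

The first four rows are the *structural* data. Fill an urn with G copies of each structural datum and one copy of each challenge. Its size U satisfies M ≤ U ≤ 5GM. An *episode* consists of T = ⌊U/(10K)⌋ independent draws from this urn.

(8) LEMMA.

a. *If every support has at least G nodes, then every total ranking violates at least G items in the urn.*

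b. *If some support has at most K nodes, then with probability at least 9/10 the episode extends ξ to the data sequence of a history of p + 1 episodes.*

*Proof.* (a) A ranking that violates a structural datum violates all G copies of it. Suppose it violates none, and let A be the set of nodes whose heads are above z. Then A contains the root and no zero node.

If an AND node v is in A, then z does not dominate c_v, so the heads of both children do. If an OR node v is in A, then some helper a_vⁱ is above c_v and hence above z. The head of uᵢ must then be above that helper. Thus A is a support, and the ranking violates |A| ≥ G challenges.

(b) Let A be a support with at most K nodes. The probability of drawing a challenge for a node in A is at most TK/U ≤ 1/10. Suppose that none is drawn.

Go through the nodes of A, children before parents, and extend ρ as follows.

- For an input or an AND node, append both helpers and then the head.
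- For an OR node v, choose i with uᵢ ∈ A, and append a_vⁱ and then c_v.

After that, append z, followed by the remaining helpers of the OR nodes in A.

Consider a ranking that begins with the new list and puts a helper above the head in each triple that is still unspent. It meets the conditions of the old history, so it satisfies ξ. It also satisfies the root datum and all data [a_v¹, a_v² ≫ c_v].

A datum [c_(uᵢ), z ≫ x] holds if x is below z. If x is above z, it is either the head of an AND node in A or a chosen helper of an OR node in A. In both cases c_(uᵢ) was appended before x.

Finally, the heads of all nodes outside A are below z. This takes care of the zero nodes and of the challenges that were drawn. ∎

## 5 The Proof: From Few Errors to Small Circuits for NP

I now derive (4b) from (4a), using (6). Take a learner as in (4a), and choose ε < 1/3 with 3ε < δ. Fix a large formula length, and let E = G/(40K). Note that E tends to infinity with M.

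Call an episode *harmless* if it extends the current history as in (8b). Starting from the empty history, repeat the following step as long as it is possible, at most P times:

> Append a harmless episode, for some satisfiable formula of the given length, during which the learner makes at least E/10 expected errors.

The resulting sequence is consistent and has at most M³ data. If the step could be carried out P times, the expected number of errors would be at least

PE/10 ≥ M^(2−3ε)/800 > N^(2−δ),

contrary to (4a). So the process stops at a history ξ with fewer than P episodes. After ξ, every harmless episode for every satisfiable formula of this length causes fewer than E/10 expected errors.

This gives a test for satisfiability. Given a formula, construct its circuit and draw an episode. Run the learner on ξ followed by the episode. Accept if it makes fewer than E errors during the episode. The data may now be inconsistent, but the learner's circuits are defined on them all the same. A malformed output is read as some fixed ranking.

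*Suppose that the formula is satisfiable.* The episode is harmless with probability at least 9/10. For each harmless episode, Markov's inequality gives acceptance with probability at least 9/10. So the test accepts with probability at least 0.81.

*Suppose that the formula is unsatisfiable.* The learner chooses each ranking before the next draw. By (8a), each draw causes an error with probability at least G/U, whatever has happened before. The number of errors therefore stochastically dominates a binomial variable with mean TG/U ≥ 2E. By Chebyshev's inequality, the test accepts with probability O(1/E), which tends to zero.

The sequence ξ and the set of unspent triples depend only on the formula length, and they can be built into the test. Satisfiability thus has randomized circuits of polynomial size. Repeating the test, taking a majority, and fixing the random bits (Adleman 1978) gives deterministic circuits. Hence NP ⊆ P/poly. ∎

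## 6 The Proof That Small Supports Are Hard to Find

It remains to prove (6). A support will give lists of possible values for short linear hashes of a truth assignment. If all lists are short, a hash value together with one extra bit can be hashed again almost without loss. The extra bit then cannot lengthen the lists by much, so it is nearly always determined by the hash value. In this way one hash value determines an entire assignment.

### 6.1 Views and Lists

By the PCP theorem (Arora and Safra 1998, Arora et al. 1998), there is a constant γ > 0 for which we may start from a 3CNF formula φ of the following kind. Either φ is satisfiable, or every assignment falsifies at least a fraction γ of its clauses. In the second case I call φ *far* from satisfiable.

Let n = 2^ℓ bound the numbers of variables and clauses. We may take n to be determined by the length of the original formula, at least that length, and polynomial in it. Fix an integer C ≥ 1. Asymptotic notation refers to n → ∞ with C fixed. Put

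σ = 2(C + 2)ℓ + 1, λ₀ = (8(C + 2))⁸.

A *view* is a subspace of the space of F₂-linear forms in the variables. It is *small* if its dimension is at most σ. A *label* of a view S is a linear map from S to F₂. The label is *admissible* if it falsifies no clause whose variables all lie in S. Every *family* of views below consists of views of dimension at most λ₀ℓ, so each of its members has polynomially many labels.

A *list system* over a family 𝒲 containing the zero view assigns a set Lₜ(S) of admissible labels to each S ∈ 𝒲 and each t = 0, …, n. It must satisfy two conditions:

- The list of the zero view at time 0 is nonempty.
- For t < n and S, S′ ∈ 𝒲, every label in Lₜ(S) has a *partner* in Lₜ₊₁(S′), that is, a label that agrees with it on S ∩ S′.

It follows that Lₜ(S) ⊆ Lₜ₊₁(S), and that all lists are nonempty from time 1 on. Partners in a subspace are restrictions, and partners in a superspace are extensions. The system is *bounded* if every list has at most n^C labels.

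(9) LEMMA. *For large n, one can compute in polynomial time a family of at most n²⁴ views, containing the zero view, that has no bounded list system if φ is far from satisfiable.*

The point is that the exponent 24 does not depend on C.

### 6.2 Hashing Without Loss

I use the following result of Guruswami, Umans, and Vadhan (2009, theorem 3.3).

(10) THEOREM. *Let g be irreducible of degree κ over F_Q, and let h and μ be positive integers. For a polynomial p of degree less than κ and for y ∈ F_Q, put*

*Γ(p, y) = (y, p₀(y), …, p_(μ−1)(y)), where pᵢ = p^(hⁱ) mod g.*

*Every set X of at most h^μ such polynomials satisfies |Γ(X × F_Q)| ≥ (Q − (κ − 1)(h − 1)μ)|X|.*

In characteristic 2, a suitable g can be found in deterministic polynomial time (Shoup 1990).

(11) LEMMA. *Let q be a power of 2. There are efficiently computable 2μ × κ matrices Φ_s over F_q, indexed by q² seeds s, with the following property. Let Λ be a set of e-tuples of vectors in F_q^κ, with e|Λ| ≤ q^μ. Applying Φ_s to every vector gives, on average over s, at least (1 − 2eκμ/q)|Λ| distinct tuples.*

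*Proof.* Use (10) with Q = q² and h = q, and let the seed be y. For a fixed seed, the last μ coordinates of Γ are F_q-linear in p, as Cheraghchi (2009) observes. Restrict to coefficients in F_q, and identify F_Q^μ with F_q^(2μ). This defines Φ_s.

Let X be the set of vectors that occur in Λ, and put β = κμ/q. Every nonempty X′ ⊆ X has at least (1 − β)Q|X′| images under Γ, arising from Q|X′| pairs. So at least (1 − 2β)Q|X′| images have only one preimage. Hence some vector in X′ collides with another vector of X′ for at most a fraction 2β of the seeds.

Put such a vector last, remove it, and repeat. This orders X in such a way that each vector is the first one with its hash value for at least a fraction 1 − 2β of the seeds. For a given tuple, all e vectors are first in this sense with probability at least 1 − 2eβ. Distinct tuples with this property have distinct images. ∎

### 6.3 Handles

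Views of large dimension have too many labels to be put into a family. The next definition says that a family can nevertheless behave as if they were there.

(12) DEFINITION. Dimension d has *transport* (Z, α, τ) if the following holds. Let S be any view of dimension at most d, let B ⊆ S be small, and let 𝒞 be a nonempty collection of small subspaces of S. Then there is a family of at most Z|𝒞| views, including B and all of 𝒞, with this property: in every bounded list system whose family includes it, and for 1 ≤ t ≤ n − τ, there is a set Λ of labels of S such that

- |Λ| ≥ (1 − α)|Lₜ(B)|, and
- the restriction of every member of Λ to every W ∈ 𝒞 lies in L_(t+τ)(W).

By discarding labels, we may assume that |Λ| ≤ n^C. Dimension λ₀ℓ has transport (3, 0, 2): use the views S, B, and 𝒞, and let Λ = Lₜ₊₁(S).

A *scheme* consists of positive integers m, k, f and a tolerance θ ≤ 1. It determines

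q = 2^f, D = q², μ = ⌈(C + 1)ℓ/f⌉, r = 2μ,

and it must satisfy

f ≤ ℓ, r ≤ k, 4kr^m ≤ θq.

Note that 2(C + 1)ℓ ≤ rf ≤ σ − 1 and q^μ ≥ n^(C+1).

An *array* X for the scheme has m axes, each of length k. Each entry is an F₂-linear map from assignments to F_q, so it has f *coordinates*, which are linear forms. For any collection Y of such entries, ⟨Y⟩ is the view spanned by all their coordinates. Labels of ⟨Y⟩ correspond one-to-one to the values that Y can take. F_q-linear combinations of entries of Y have their coordinates in ⟨Y⟩.

A *probe* π is a tuple of m matrices over F_q, each of size r × k. Applying them along the m axes of X gives a collection πX of r^m entries. Any single entry of X occurs in some πX. So does the whole corner of X with side r.

Let Φ_s be the matrices of (11) for κ = k, and let Ψ_u be those for κ = 2r^m. For seeds s = (s₁, …, s_m) and u, let π_s be the probe (Φ_(s₁), …, Φ_(s_m)). Define the *handle*

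H = ⟨Ψ_u(π_s X, π_s X)⟩.

It has dimension at most rf, so it remains small when one more form is added. There are D^(m+1) handles, counted with multiplicity. In a given list system, let hₜ be the average of |Lₜ(H)| over the handles.

(13) LEMMA. *Let X be an array for a scheme. Suppose that dimension 2kr^(m−1)f has transport (Z, α, τ), and that η = m(α + θ) ≤ 1/2. Let b₁, …, b_d be coordinates of entries of X, with d ≥ 1. Let B be a small subspace of some ⟨πX⟩. For an integer w ≥ 1, put*

*τ′ = (⌈2Cℓ/θ⌉ + 1)(mτ + w).*

*There is a family of at most 2mdD^(2m+3)Z views, including B, all handles H, and all H + ⟨bⱼ⟩, with the following property. In every bounded list system whose family includes it, and for 1 ≤ t ≤ n − τ′, there is a time t′ with t ≤ t′ ≤ t + τ′ − w such that:*

a. *h_(t′) ≥ (1 − η)|Lₜ(B)|.*

b. *For each j, the number of labels in L_(t′)(H) that have two extensions in L_(t′+w)(H + ⟨bⱼ⟩) is at most 2(θ + η)h_(t′), on average over H.*

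I call the labels counted in (b) *ambiguous at j*.

*Proof.* Let B₀ be a small subspace of ⟨πX, π′X⟩ for two probes π and π′. I first show that mD^(m+2)Z views suffice to guarantee

(14)  (1 − η)|Lₜ(B₀)| ≤ h_(t+mτ) whenever 1 ≤ t ≤ n − mτ.

Choose independent uniform seeds s₁, u₁, …, s_m, u_m. Let Yᵢ be the pair obtained from (πX, π′X) by replacing the first i matrices of both probes with Φ_(s₁), …, Φ_(sᵢ). For i ≥ 1, let Bᵢ = ⟨Ψ_(uᵢ)Yᵢ⟩. Then B_m is a uniformly chosen handle.

Let Sᵢ be the view spanned by the pair defined like Yᵢ, but with the identity matrix on axis i. Its dimension is at most 2kr^(m−1)f, and it does not depend on sᵢ or uᵢ. It contains Bᵢ₋₁ and all D² possibilities for Bᵢ.

Fix the seeds with index less than i. Apply (12) to Sᵢ, to Bᵢ₋₁, and to these D² possibilities. For a starting time x, this gives a set Λ with

|Λ| ≥ (1 − α)|L_x(Bᵢ₋₁)|

that does not depend on sᵢ or uᵢ.

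Restricting Λ to Bᵢ amounts to two hashing steps. First, Φ_(sᵢ) is applied to 2r^(m−1) vectors of length k. Second, Ψ_(uᵢ) is applied to one vector of length 2r^m. Since 2r^(m−1) ≤ q ≤ n, lemma (11) applies to both steps. Each step loses on average a fraction at most 2kr^m/q ≤ θ/2 of the labels. Hence the average of |L_(x+τ)(Bᵢ)| is at least (1 − α − θ)|L_x(Bᵢ₋₁)|.

Doing this for i = 1, …, m proves (14). For each i there are at most D^m applications of (12), each with at most D²Z views.

Now take the union of these families for B₀ = B and for every B₀ = H + ⟨bⱼ⟩. There are at most 2dD^(m+1) such choices, which gives the stated size.

Put Δ = mτ + w and I = ⌈2Cℓ/θ⌉. From time 1 on, the averages hₜ are nondecreasing and lie between 1 and n^C. Since (1 + θ)^I > n^C, one of the times t′ = t + mτ + iΔ with 0 ≤ i < I satisfies

h_(t′+Δ) ≤ (1 + θ)h_(t′).

Part (a) follows from (14) and monotonicity.

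For (b), inequality (14) bounds the average of |L_(t′+w)(H + ⟨bⱼ⟩)| by (1 + θ)h_(t′)/(1 − η). Every label in L_(t′)(H) has at least one extension in that list, and distinct labels have distinct extensions. So the average number of labels with two extensions is at most

((1 + θ)/(1 − η) − 1)h_(t′) ≤ 2(θ + η)h_(t′). ∎

### 6.4 Transport for Larger Dimensions

(15) LEMMA. *Take a scheme with m = 2, and let d ≤ k²f. Suppose that dimension 2krf has transport (Z, α, τ), and that 8d(α + θ) ≤ 1. Then dimension d has transport*

*(7dD⁷Z, 8d(α + θ), (⌈2Cℓ/θ⌉ + 1)(2τ + d + 1)).*

*Proof.* Let S, B, and 𝒞 be as in (12). Since the bounds are monotone in d, we may assume that dim S = d ≥ 1. Extend a basis of B to a basis b₁, …, b_d of S.

Use these forms as the coordinates of an array X, and fill the unused places with zeros. Put the basis of B in the r × r corner, which has room for r²f ≥ σ forms. All handles are then subspaces of S. Apply (13) with w = d + 1.

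For a subspace W of S, let Wᵢ be its projection onto ⟨b₁, …, bᵢ⟩ along the other basis vectors. Then

W₀ = 0, W_d = W, and Wᵢ ⊆ Wᵢ₋₁ + ⟨bᵢ⟩.

Add 𝒞 to the family of (13). For every handle H and every W ∈ 𝒞 ∪ {H}, also add the views

Vᵢ = H + Wᵢ₋₁ + ⟨bᵢ⟩, for i = 1, …, d.

These have dimension at most 2σ + 1 ≤ λ₀ℓ. The total number of views is at most 7dD⁷Z|𝒞|.

By (13), there is a handle H for which at least (1 − 2d(θ + η))h_(t′) labels in L_(t′)(H) are ambiguous at no j. Here η = 2(α + θ), so by (13a) this number is at least (1 − 8d(α + θ))|Lₜ(B)|.

For each such label v, define a label v̂ of S. Its value on bⱼ is the value given by the unique extension of v in L_(t′+w)(H + ⟨bⱼ⟩). Let Λ be the set of these labels v̂.

Fix W ∈ 𝒞 ∪ {H}. I claim that L_(t′+i)(Vᵢ) contains a label that agrees with v on H and with v̂ on Wᵢ₋₁ + ⟨bᵢ⟩.

To see this, start with v and take partners in V₁, V₂, and so on. By induction, the partner in Vᵢ agrees with v on H and with v̂ on Wᵢ₋₁, because both subspaces lie in the preceding view as well. Its restriction to H + ⟨bᵢ⟩ lies in L_(t′+i+1)(H + ⟨bᵢ⟩) ⊆ L_(t′+w)(H + ⟨bᵢ⟩), and it extends v. By uniqueness, its value on bᵢ is v̂(bᵢ). This proves the claim.

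Taking i = d and restricting once more shows that the restriction of v̂ to W lies in L_(t′+w)(W) ⊆ L_(t+τ′)(W). Taking W = H shows that v̂ restricts to v. Distinct labels v therefore give distinct members of Λ. ∎

(16) LEMMA. *For large n, dimension 2^(2ℓ^(2/3)) has transport (n^(14+o(1)), 1/ℓ, n^(o(1))).*

*Proof.* Put λⱼ = λⱼ₋₁^(4/3) and dⱼ = λⱼℓ. Let J be the first index with λ_J ≥ 2^(2ℓ^(2/3)). Then J = O(log ℓ), and the product of the numbers 9dⱼ for j ≤ J is 2^(O(ℓ^(2/3))).

For j = 1, …, J, use (15) to pass from dⱼ₋₁ to dⱼ, with

θ = 2^(−ℓ^0.7), ω = min(λⱼ, ℓ)^(1/4), f = fⱼ = ⌈ℓ/ω⌉, k = ⌈√(dⱼ/f)⌉.

Then f ≤ ℓ and dⱼ ≤ k²f. Moreover,

r ≤ 2(C + 2)ω ≤ λⱼ^(1/2) ≤ k ≤ 2λⱼ^(5/8).

Since q ≥ 2^(ℓ^(3/4)) and k = 2^(O(ℓ^(2/3))), we also have 4kr² ≤ θq. So this is a scheme. The dimension that (15) requires is

2krf ≤ 8(C + 2)λⱼ^(5/8)ℓ ≤ λⱼ^(3/4)ℓ = dⱼ₋₁.

It remains to bound the three parameters, starting from (3, 0, 2).

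*Loss.* We have αⱼ + θ ≤ 9dⱼ(αⱼ₋₁ + θ). Hence every αⱼ is at most θ · 2^(O(ℓ^(2/3))) ≤ 1/ℓ. This also verifies the last hypothesis of (15) at every stage.

*Time.* We have τⱼ = O(ℓ/θ)(τⱼ₋₁ + dⱼ). Hence τ_J = 2^(O(ℓ^0.7 log ℓ)) = n^(o(1)).

*Size.* The sum of the fⱼ is at most the sum of the numbers ℓλⱼ^(−1/4) + ℓ^(3/4) + 1, which is at most ℓ for large n. So the product of the numbers D over all stages is at most n², and Z_J ≤ n^(14+o(1)). ∎

### 6.5 Proof of (9)

Use the scheme

m = ⌈ℓ^(1/3)⌉, k = 2^⌈ℓ^(2/3)⌉, q = k², θ = 1/ℓ.

Here r = O(ℓ^(1/3)) and r^m = k^(o(1)), so the conditions on a scheme hold. The dimension 2kr^(m−1)f = k^(1+o(1)) is covered by (16), and η ≤ 2m/ℓ tends to zero.

Since k^m ≥ n, every variable can be made a coordinate of its own entry of X. Apply (13) with the variables as the bⱼ, with B = 0, t = 1, and w = 2. The time required is τ′ = n^(o(1)), which is less than n.

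For each handle H and each clause, add the view spanned by H and the variables of the clause. Since D^m = n^(4+o(1)), the whole family has n^(23+o(1)) ≤ n²⁴ views. All counts above include multiplicities, and each step of the recursive construction is linear algebra of polynomial size. So the family is computable in polynomial time.

Suppose that it has a bounded list system. Choose uniformly among the pairs (H, v) with v ∈ L_(t′)(H). By (13b), v is ambiguous at any given variable with probability o(1). So for some pair, only an o(1) fraction of the clauses contain a variable at which v is ambiguous.

Give every other variable the value determined by the unique extension of v, and set the ambiguous variables arbitrarily. Consider a clause with no ambiguous variable. At time t′ + 1, the label v has an admissible extension to the view spanned by H and the variables of that clause. Restricting this extension at time t′ + 2 shows that it gives those variables the values just assigned. So the clause is satisfied.

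Thus all but an o(1) fraction of the clauses can be satisfied. For large n, φ is not far from satisfiable. ∎

### 6.6 Proof of (6)

Take the family 𝒲 of (9). Create a *list node* (t, S, a) for each t = 0, …, n, each S ∈ 𝒲, and each admissible label a of S. There are at most n^c list nodes, for an integer c that depends only on C. The root is the list node of the zero view at time 0.

Apply (10) with κ = c, h = n, and μ = C, and with Q a power of 2 between 2cCn and 4cCn. Identify the list nodes with distinct polynomials of degree less than c. Create one input, called an *exit*, for each element of F_Q^(C+1). There are at most n^(C+2) exits. Every list node has Q exits as its images under Γ, and any n^C list nodes together have at least n^C images.

Make each list node (t, S, a) the AND of the following:

- its Q exits;
- if t < n, one OR for each S′ ∈ 𝒲, taken over the nodes (t + 1, S′, a′) for which a′ agrees with a on S ∩ S′.

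An empty OR is a zero node. Implement large ANDs and ORs by balanced binary trees. The resulting circuit has at most n^(c′) nodes, for an integer c′ that depends only on C.

If φ is satisfiable, restrict a satisfying assignment to every view at every time. This selects at most (n + 1)n²⁴ list nodes. Each of them needs O(n²⁴) AND nodes and exits, and n²⁴ paths of length O(ℓ) through OR trees. So there is a support with at most n⁵¹ nodes.

If φ is far from satisfiable, the list nodes of any support form a list system, which by (9) is not bounded. So every support contains more than n^C list nodes, and hence at least n^C exits.

Finally, replace every exit by a fresh copy of the circuit, and continue until there are c′ levels of copies. The result has at most M = n^((C+3)c′) nodes. Pad it to exactly M nodes with isolated inputs.

In the satisfiable case there is a support with at most n^(52c′) nodes. In the other case every support contains at least n^(Cc′) exits of the last level. Choosing C with 52/(C + 3) ≤ ε proves (6), and with it theorem (4). ∎

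## 7 Relation to Earlier Work

Magri (2012) shows that N(N − 1)/2 is a tight bound for the demotion algorithm itself, which leaves open whether another algorithm does better. Riggle (2009) shows that the Vapnik–Chervonenkis dimension of OT is only N − 1. Theorem (4) says that, unless NP ⊆ P/poly, efficient ranking learners cannot approach this linear behavior on data in arbitrary order.

Eisner (2000) proves hardness results for ranking problems in which the candidates or the correct forms are given indirectly. Here every tableau is explicit, and a consistent ranking is always easy to find. What is hard is to find rankings that are likely to survive the next datum. The conversion from weights to rankings in (5) follows an idea of Magri (2013).

In learning theory, (1) is a randomized proper online learner. Chase and Mehalel (2026) study the optimal mistake bounds of such learners in terms of the Littlestone dimension. The use of an NP oracle to sample consistent hypotheses, as in (3a), goes back to Bshouty et al. (1996). I know of no published lower bound near N² that applies to all efficient randomized ranking learners.

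Finding a small support is a form of the Minimum Monotone Satisfying Assignment problem (Goldwasser and Motwani 1997, Alekhnovich et al. 2001). Dinur and Safra (2004) prove it NP-hard to approximate within a factor 2^((log M)^(1−o(1))). Chlamtáč, Makarychev, and Vakilian (2023) give algorithms for bounded depth and sketch nearly linear integrality gaps. Guruswami et al. (2026) treat the parameterized problem. These results do not supply the gap that section 5 needs, which is why I have proved (6) in full.

That proof borrows several ideas. Locally consistent lists of partial assignments are used by Barto and Kozik (2022) and by Guruswami, Ren, and Sandeep (2024). Replacing one axis at a time is modeled on the sum-check protocol (Lund et al. 1992). The recursion on dimension is modeled on proof composition (Arora and Safra 1998). Expander-like graphs are used to amplify gaps for related problems by Umans (1999) and by Alekhnovich and Razborov (2008).

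## 8 Conclusion

Unless NP has polynomial-size circuits, the worst-case error bound of Variationist EDCD has the best exponent available to any efficient learner that chooses its ranking before it sees the input. More memory, other distributions over rankings, and learning from correct productions do not change this. Neither do pooling ties or nonnegative weights. For ranking learners, the boundary lies exactly between two and three active constraints per tableau: with two, O(N log N) expected errors suffice.

The result has three limits. It is asymptotic, and it does not compare algorithms on constraint sets of a particular size. It concerns the worst sequence of data, so it does not determine convergence times under the independent sampling of Boersma's simulations. And it does not cover a predictor that first inspects the tableau and then selects a candidate without a previously chosen grammar. For learners that speak with a grammar, however, an efficient way to lower the exponent would amount to small circuits for every problem in NP.
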